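\documentclass[a4paper]{article}
\usepackage[margin=.85in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,paralist,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\NULL}{\textit{NULL}}
\newcommand{\Up}{\textit{Up}}
\newcommand{\Down}{\textit{Down}}
\newcommand{\Mark}{\textit{Mark}}
\newcommand{\sent}{\textit{sent}}
\newcommand{\done}{\textit{done}}
\newcommand{\got}{\textit{got}}
\newcommand{\plog}{\operatorname{polylog} n}
\newcommand{\wM}{\mathsf{M}}
\newcommand{\wA}{\mathsf{A}}

\title{Exact fairness at constant cost:\\
a wait-free queue for stochastic schedulers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chan, Chi, Hadzilacos and Toueg call a shared object \emph{fair} if processes
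complete operations in proportion to their speeds. We show that exact fairness
is compatible with constant cost per operation. We work in the stochastic model
where $n$ processes apply operations back to back, their steps follow
independent Poisson clocks with fixed but arbitrary and unknown rates, and memory
contention is not charged. We give a linearizable queue, built from read, write
and compare\&swap in unbounded memory, in which every process needs $O(1)$
expected steps per operation after a polylogarithmic warm-up. Almost surely, the
long-run throughput of each process is its speed divided by one absolute
constant. Under any schedule whatsoever, the queue is wait-free with
polylogarithmic step complexity. The same holds for fetch\&add and, if words are
unbounded, for every deterministic type. To our knowledge, no sublogarithmic
bound was known for queues or fetch\&add in this model, even for equal speeds.
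\end{abstract}

\section{Introduction}

This paper determines the cost of sharing a queue fairly among stochastically
scheduled processes of different speeds: it is a constant number of steps per
operation. We first recall the problem, then state the result, and then explain
the help mechanism behind it.

\subsection{Background}

Alistarh, Censor-Hillel and Shavit~\cite{ACS} proposed to analyze non-blocking
algorithms under a scheduler that picks each next process at random. For $n$
processes of equal speed, they proved that the usual retry loop around a
compare\&swap (CAS) spends $\Theta(\sqrt n)$ steps per completed operation. When
speeds differ the loop is also biased: the share of a process grows with the
\emph{square} of its speed~\cite{ASV}.

Chan, Chi, Hadzilacos and Toueg~\cite{CCHT} asked instead for shares that are
\emph{proportional} to speed, and named this property fairness. Their queue,
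designed for a progress condition called differentiated 2-nonblocking, lets
processes ask for help through one announce register per operation type. In
experiments with exponentially distributed delays, slow processes obtained over
half of their fair share, whereas the Michael--Scott queue~\cite{MS} nearly
starved them. The explanation offered for this is informal, and it does not cover
all speeds. Appendix~\ref{app:unfair} shows that their universal construction,
which uses the same mechanism, can be unfair by a factor $\Omega(n^{3/4})$.

There is an easy way to be exactly fair: take a wait-free algorithm and pad every
operation to its worst-case length. This costs $O(\log n)$ steps for
fetch\&increment from LL/SC~\cite{EW}, and $O(\log n)$ steps for arbitrary types
if words are very large~\cite{ADT,Jay}. For queues with words of ordinary size,
Naderibeni and Ruppert~\cite{NR} achieve $O(\log^2 n+\log q)$ steps, where $q$ is
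the length of the queue. Padding cannot beat $\log n$, because an adversarial
scheduler forces $\Omega(\log n)$ steps per operation on queues and
fetch\&increment. This is so even with randomization and unbounded
words~\cite{Jay}, and even in the amortized sense~\cite{JTB,SJay}.

So the known choices are a retry loop that is unfair and costs up to $\sqrt n$
steps, a light-weight help mechanism with no fairness guarantee, and a fair
algorithm that costs at least $\log n$ steps.

\subsection{A fair algorithm with constant cost}

We give one queue algorithm with the following properties
(Theorem~\ref{thm:main}). It knows $n$, but nothing about the speeds.
\begin{compactitem}
\item In every execution it is linearizable and wait-free, with $\plog$ steps per
operation. In particular, it is differentiated $k$-nonblocking for every $k$.
\item Under a stochastic scheduler, each process completes its first $m$
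operations in $O(m+\plog)$ of its own steps in expectation. The constants depend
neither on $n$ nor on the speeds.
\item Under a stochastic scheduler, a process of speed $s$ almost surely completes
operations at the long-run rate $s/C$, where $C$ is an absolute constant. Hence
each process gets exactly its fair share.
\end{compactitem}
An operation takes at least one step, so the throughput of \emph{every} process is
optimal up to a constant factor. The algorithm also recovers from any finite
adversarial prefix, which may include crashes and changes of speed. The warm-up is
then measured in steps of the slowest surviving process. The construction applies
to all \emph{batchable} types (Definition~\ref{def:batch}). These include queues
and fetch\&add and, if words are unbounded, all deterministic types.

This is a result about the model of~\cite{ACS,ASV}, which the experiments
of~\cite{CCHT} simulate, and we make no practical claim. The constants in our
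proof are enormous, and we do not reclaim memory. The analysis needs processes to
apply operations back to back, and it uses the fact that exponential delays are
occasionally very short. The model does not charge for memory contention. Bender
et al.~\cite{Bender} study a different stochastic model that does, and obtain
logarithmic latency for registers and CAS in it.

\subsection{The help mechanism and fairness}

The $\sqrt n$ bound of~\cite{ACS} has a positive reading. If $M$ processes of unit
speed compete in a CAS loop, about $\sqrt M$ of them succeed per unit of time. So
a team of $M$ processes can emulate a single \emph{server} that is polynomially
faster than any of its members.

We put a server at each node of a combining tree, and let every process repeatedly
help a random node. A node of height $h$ then has a team of about $2^h/h^2$
helpers and runs at speed $2^{\Omega(h)}$. We arrange that an operation waits for
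only $h^{O(1)}$ moves of that node. The time to reach the root and return is
\[
\sum_{h} h^{O(1)}\,2^{-\Omega(h)}=O(1).
\]

Three obstacles remain. First, an operation can be overtaken at every level of a
combining tree, which may make it wait for $2^h$ moves at height $h$. Full
pipelining causes backlogs instead. We pipeline everywhere except at a sparse set
of \emph{gates}. Second, a fast process cannot rely on a team of slow ones. We
keep a tree of each height, and a process chooses its tree by estimating how many
processes are about as fast as itself. Third, the trees meet at one
\emph{sequencer}, where a large batch could delay a fast process. The sequencer
follows a randomly rotated schedule in which long jobs are rare.

Several ingredients are borrowed. Combining trees are due to Yew, Tzeng and
Lawrie~\cite{YTL}, and wait-free versions appear in~\cite{ADT,EW,NR}. Separating a
batch algorithm from the mechanism that forms batches is the idea of implicit
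batching~\cite{Agrawal}. Letting many helpers run one sequential program
idempotently is a standard technique~\cite{Barnes,BBW}. The split into altruistic
and selfish work comes from~\cite{CCHT}. Our speed test uses
dispersers~\cite{Sipser}, and our batches of items are persistent binomial
forests~\cite{Vui,Oka}.

\section{Model sketch}

There are $n\ge2$ asynchronous processes, which may crash. Logarithms are to base
2, $\lambda=\lceil\log n\rceil$, and $\plog$ denotes a quantity that is
$O(\lambda^c)$ for some constant $c$. In a \emph{step}, a process computes
locally, may toss coins, and then applies one read, write or CAS to a shared cell.
As in~\cite{CCHT}, a cell holds a constant number of words. A word holds an item,
or an integer polynomial in $n$ and the number of steps so far. Memory is
unbounded, and unused cells contain $\NULL$. Our correctness condition is
linearizability~\cite{HW}.

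\begin{definition}
A \emph{stochastic run} with speeds $s_1,\dots,s_n\ge0$ starts at time $0$ in a
reachable configuration. Each process $q$ takes its steps at the points of a
Poisson process of rate $s_q$, its \emph{clock}. Clocks and coins are independent.
A process invokes a new operation as soon as the previous one returns; the choice
of operation may depend arbitrarily on the past.
\end{definition}

Thus each step goes to $q$ with probability $s_q/\sum_i s_i$, as in~\cite{ASV}.
Speed $0$ models a crashed or absent process. For $s_p>0$, let $s_p^*$ be the
least positive speed among $p$ and the processes that took a step before time $0$.
If the run starts in the initial configuration, then $s_p^*=s_p$.

\begin{definition}\label{def:batch}
A type is \emph{batchable} if it has the following deterministic sequential
procedures, whose arguments, results and local states occupy $O(1)$ words.
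\begin{compactitem}
\item $\mathrm{single}(op)$ returns a \emph{batch} that contains $op$, and
$\mathrm{merge}(x,y)$ returns a batch that contains the operations of two disjoint
batches $x,y$.
\item $\mathrm{apply}(\sigma,x)$ takes a handle $\sigma$ on the state of the
object. It returns a handle on the next state and an \emph{answer} for $x$.
\item $\mathrm{split}(z,x,y)$ turns an answer $z$ for $\mathrm{merge}(x,y)$ into
answers for $x$ and $y$, and $\mathrm{result}(z,op)$ turns an answer for
$\mathrm{single}(op)$ into a response.
\end{compactitem}
When disjoint batches are applied in succession, the responses must be those of a
legal sequential history that executes the batches in that order, each in some
internal order. A call that concerns $b$ operations makes $(2+\log b)^{O(1)}$
memory accesses. No cell is written twice, and a call reads only cells written by
itself or by calls that directly or indirectly produced its arguments.
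\end{definition}

The last condition ensures that concurrent calls do not interfere. Fetch\&add is
batchable: a batch is the sum of its arguments, and an answer is the value of the
object just before the batch. With unbounded words, every deterministic type with
a computable specification is batchable: a batch is a list of operations and an
answer is a list of responses. Appendix~\ref{app:queue} shows that the FIFO queue
is batchable with ordinary words.

\begin{theorem}\label{thm:main}
For every batchable type there is a constant $C$ and, for every $n$, a randomized
implementation for $n$ processes with the following properties. All constants,
including hidden ones, depend only on the type.
\begin{compactenum}[(a)]
\item Every execution is linearizable, and every operation returns within $\plog$
steps of its process.
\item In every stochastic run, for each $p$ with $s_p>0$, there is a fixed time
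$t_p=(\plog)/s_p^*$ such that the following holds for all $t\ge t_p$. For $x\ge1$,
the probability that $p$ completes no operation in $(t,t+x/s_p]$ is $O(x^{-2})$.
For $m\ge1$, the expected number of steps that $p$ takes after time $t$ to
complete $m$ operations is $O(m)$.
\item In every stochastic run, almost surely each $p$ with $s_p>0$ completes
$(1+o(1))\,s_pt/C$ operations by time $t$, as $t\to\infty$.
\end{compactenum}
\end{theorem}

\section{A fair algorithm for batchable objects}

\subsection{Description of the algorithm}

\textbf{Servers.}\enspace
A \emph{server} $v$ is a sequential program whose state, including a count of its
moves, is kept in a cell $X_v$. Each \emph{move} is a read or an \emph{update}. An
update is a CAS whose outcome is ignored; in particular, a server fills a
write-once cell by a CAS from $\NULL$. Any process can advance $v$ by calling
\textsc{Drive}$(v)$ in Algorithm~\ref{alg:process}, which takes three steps. A
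successful CAS on $X_v$ is a \emph{tick} of $v$.

\medskip\noindent
\textbf{Data structures.}\enspace
Let $J=\lambda+3$. For $1\le j\le J$ there is a complete binary tree $T_j$ of
height $j$, with a server at each node. Leaves have height $0$. One further server,
the \emph{sequencer}, acts as the parent of all roots. A node is a \emph{gate} if
it is a leaf, or a root, or its height is one of $2,4,16,\dots,2^{2^i},\dots$.

A \emph{request} is a fresh record with an operation and a write-once field for
its response. Each leaf has a \emph{port}, a cell that holds $\NULL$ or a pointer
to a request. Each process has a private leaf in $T_J$.

Each node $v$ has three write-once arrays. It \emph{posts} its $i$th batch in
$\Up_v[i]$. Its parent \emph{marks} that batch by setting $\Mark_v[i]$, and
\emph{answers} it by filling $\Down_v[i]$. Initially only $\Mark_v[0]$ is set. The
node repeats the iteration in Algorithm~\ref{alg:node} forever. Its counters
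$\sent$, $\done$ and $\got_u$ (one for each child $u$) start at $0$. A batch posted
at height $h$ has at most $2^h$ operations, so an iteration there has
$(h+2)^{O(1)}$ moves.

\begin{algorithm}[t]
\caption{One iteration of the server at node $v$}\label{alg:node}
\begin{algorithmic}[1]
\If{$\Down_v[\done+1]\ne\NULL$}\Comment{handle an answer}
  \If{$v$ is a leaf}
    \State empty the port, and then write the result into the request
  \Else
    \State split the answer if $\Up_v[\done+1]$ has two parts
    \State for each part $\Up_u[i]$, write its answer into $\Down_u[i]$
  \EndIf
  \State $\done:=\done+1$
\ElsIf{($v$ is a gate and $\done=\sent$) or ($v$ is not a gate and
$\Mark_v[\sent]$ is set)}\label{ln:guard}
  \If{$v$ is a leaf}
    \State if the port holds a request $r$, post $\mathrm{single}(r.op)$ and
    increment $\sent$
  \Else
    \State read $\Up_u[\got_u+1]$ for both children $u$; the batches found are the
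    \emph{parts}
    \State if there are parts, post their merge (or the only part), recording the
    parts, and increment $\sent$
    \State for each child $u$ that supplied a part, increment $\got_u$ and set
    $\Mark_u[\got_u]$
  \EndIf
\EndIf
\end{algorithmic}
\end{algorithm}

\medskip\noindent
\textbf{The sequencer.}\enspace
The sequencer holds the handle on the state of the object. To \emph{serve} $T_j$,
it looks for the first unanswered batch of the root of $T_j$, whose index it keeps
in a shared counter. If that batch has been posted, the sequencer applies it,
answers it, and increments the counter. A service has $(j+1)^{O(1)}$ moves. Fix a
power of two $\alpha\ge2$ such that, for every $\nu\ge0$, serving all trees $T_j$
with $j\le2^\nu$ takes at most $\alpha^{\nu+1}$ moves. A \emph{job of order $\nu$}
serves these trees in increasing order of $j$, and is padded to exactly
$\alpha^{\nu+1}$ moves.

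Let $\kappa=\lceil\log J\rceil$ and $P=\alpha^{4\kappa}$. For $i\in\mathbb Z_P$,
the order of job $i$ is the largest $\nu\le\kappa$ such that $\alpha^{4\nu}$
divides $i$. The sequencer runs in \emph{tours}. A tour executes the jobs
$o,o+1,\dots,o+P-1$, where the offset $o\in\mathbb Z_P$ is drawn uniformly in the
step whose tick begins the tour. (The first tour has offset $0$.) All tours have
the same number of moves, which is $\plog$.

\medskip\noindent
\textbf{The speed test.}\enspace
Each process has a \emph{class}, initially $J$, which names the tree it uses. To
compute classes we keep, for $0\le i\le\lambda$, a table of $\lambda2^i$ counters,
initially $0$. Each process is assigned at most $3\lambda$ counters in each table,
so that
\begin{equation}\label{eq:disp}
\text{any $2^i$ processes together are assigned more than half of table $i$.}
\end{equation}
Such an assignment exists. Give each process $3\lambda$ independent random
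counters of table $i$. A given set of $2^i$ processes stays inside a given set of
at most half the counters with probability at most $2^{-3\lambda2^i}$, and there
are at most $2^{2\lambda2^i}$ such pairs of sets.

A process runs \emph{tests} one after another, in the background of its
operations. A test has $26$ phases.
\begin{compactitem}
\item In the first phase it samples $\Theta(\lambda)$ counters from each table,
independently and uniformly, and reads them.
\item It then performs eight \emph{pulses} of three phases each. In a pulse it
reads its assigned counters, idles for a phase, and applies to each counter a CAS
from the value read to that value plus one.
\item In the last phase it reads the sampled counters again.
\end{compactitem}
A table is \emph{hot} if more than $3/8$ of its samples grew by at least $2$. When
the test ends, the class becomes $2+i$, where $i$ is the largest index of a hot
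table, or $0$ if there is none. Each phase is padded to $L=\Theta(\lambda^2)$ test
steps, the last of which is idle. The constants in the sample size and in $L$ are
sufficiently large.

\begin{algorithm}[t]
\caption{The fair algorithm (code for process $p$); \textit{ops} and
\textit{rounds} persist and start at $0$}\label{alg:process}
\begin{algorithmic}[1]
\Procedure{Do}{$op$}
  \State $\textit{ops}:=\textit{ops}+1$;\quad $r:=$ a new request;\quad
  $\textit{leaf}:=\NULL$;\quad $\textit{tries}:=0$
  \Repeat
    \State \Call{Drive}{the sequencer}\Comment{altruistic part}
    \State \Call{Drive}{a random node}\label{ln:random}
    \If{$\textit{leaf}=\NULL$}\Comment{selfish part}
      \State $\textit{tries}:=\textit{tries}+1$; if $\textit{tries}=1$, write $op$
      into $r$
      \State \textbf{if} $\textit{class}=J$ or $\textit{tries}>\lambda$
      \textbf{then} $v:=$ the private leaf of $p$
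      \State \textbf{else} $v:=$ a uniformly random leaf of $T_{\textit{class}}$
      \State \textbf{if} $\textit{port}_v.\textsc{CAS}(\NULL,r)$ \textbf{then}
      $\textit{leaf}:=v$\label{ln:deposit}
    \Else
      \State \Call{Drive}{the next node, cyclically, on the path from
      \textit{leaf} to its root}
    \EndIf
    \State $z:=r.\textit{response}.\textsc{read}()$
    \State take one step of the speed test;\quad
    $\textit{rounds}:=\textit{rounds}+1$
  \Until{$z\ne\NULL$ and $\textit{rounds}\ge D\cdot\textit{ops}$}
  \State \Return $z$
\EndProcedure
\Statex
\Procedure{Drive}{$v$}
  \State $x:=X_v.\textsc{read}()$
  \State perform the read or update that state $x$ prescribes
  \State $X_v.\textsc{CAS}(x,\text{the resulting next state})$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\medskip\noindent
\textbf{Performing an operation.}\enspace
A \emph{round} is one pass through the loop of Algorithm~\ref{alg:process}. The
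selfish branch is padded to three steps, so every round has exactly $11$ steps.
Line~\ref{ln:deposit} is an \emph{attempt}, and a successful attempt
\emph{deposits} the request. The random leaf is drawn in the same step as the CAS.

On line~\ref{ln:random}, a process of class $c$ picks a tree $T_j$ with probability
proportional to $(1+|j-c|)^{-2}$. It then picks a height $h\le j$ with probability
proportional to $(1+h)^{-2}$, and a uniform node of that height. A given node is
picked with probability at least
\begin{equation}\label{eq:pick}
\frac{2^{h-j}}{6\,(1+|j-c|)^2\,(1+h)^2}.
\end{equation}

An operation is \emph{ready} from the end of the first round in which it reads its
response. It may then be held back, so that a process never completes more than
one operation per $D$ rounds on average. The previous operation returned with
$\textit{rounds}\ge D(\textit{ops}-1)$, so a ready operation returns within $D$
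rounds. We fix the constant $D$ in Section~\ref{sec:fair} and put $C=11D$.
\emph{No bound on the time to become ready will depend on $D$.}

\subsection{Proof of linearizability}

In the \emph{ideal system}, servers are ordinary processes that execute their own
moves.

\begin{lemma}\label{lem:drive}
Every complete call of \textsc{Drive}$(v)$ contains a tick of $v$. Every execution
simulates an execution of the ideal system in which the $i$th move of each server
occurs after its tick $i-1$ and before its tick $i$.
\end{lemma}

\begin{proof}
The value of $X_v$ never repeats. So the final CAS of a call succeeds exactly when
there has been no tick since the call read $X_v$. This proves the first statement.

For the second, use induction on the length of the execution. Place a read move at
the read made by the call that produces the corresponding tick. Place an update at
its first execution by any caller. Both points lie between the stated ticks.

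It remains to see that later executions of an update have no effect. An update
fills a write-once cell, or increments a counter of the sequencer, or removes a
request $r$ from a port. Only the leaf removes $r$, and $r$ is deposited only once.
So in each case, in the ideal system, the update finds the value it expects and the
cell never holds that value again. All later executions therefore fail.
\end{proof}

From now on we speak of the moves of servers in this sense.

\begin{theorem}\label{thm:lin}
The algorithm is linearizable.
\end{theorem}

\begin{proof}
A leaf posts a request at most once, since it empties the port before it
increments $\done$. Each posted batch becomes a part of at most one batch of the
parent, and each batch of a root is applied at most once. So the applied batches
are disjoint. Linearize the operations of a batch at the move in which the
sequencer answers it, in the order given by Definition~\ref{def:batch}. Discard the
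operations that are never linearized; they are all pending. The linearization point
of an operation follows its deposit and precedes the writing of its response.
Answers are split along the merges that formed the batch, so by
Definition~\ref{def:batch} the responses agree with this order.
\end{proof}

\subsection{Proof of liveness: wait-freedom}

Nothing in this subsection depends on the scheduler or on the coins.

\begin{lemma}\label{lem:backlog}
A node other than a root has at most one unmarked batch. A node of height $h$
always satisfies $\sent-\done\le2h^2+1$.
\end{lemma}

\begin{proof}
A node marks the batches of a child in order, answers them in order, and answers
only marked batches. With the guard on line~\ref{ln:guard} of
Algorithm~\ref{alg:node}, this gives the first statement.

Let $B(v)$ be $1$ plus twice the distance from $v$ to the nearest gate at or above
it. We show by induction from the root that $\sent-\done\le B(v)$ at $v$. For a
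gate this is immediate. Otherwise let $w$ be the parent of $v$, and consider an
iteration in which $v$ posts. At its first move, the batches $\done+1,\dots,\sent$
of $v$ are unanswered. At most one is unmarked. The others are parts of distinct
batches that $w$ has posted and has not finished handling. So there are at most
$B(w)+1$ of them, and at most $B(w)+2=B(v)$ after the new post. Finally, the
distance from height $h$ to the nearest gate at or above it is at most $h^2$.
\end{proof}

Fix a path $v_0,\dots,v_j$ from a leaf to the root of $T_j$, and let $v_{j+1}$ be
the sequencer. We describe the work that a request waits for by a word over the
letters $0,\dots,j+1$. An interval of the execution \emph{covers} the letter
$h\le j$ if it contains $2h^2+2$ whole iterations of $v_h$. It covers the letter
$j+1$ if it contains a whole service of $T_j$. It covers a word if it can be cut
into consecutive pieces that cover the letters in order.

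Let $\wA_j$ be the one-letter word $j+1$. For $h=j,\dots,0$, define by
concatenation
\[
\wM_{h-1}=\begin{cases}h\;\wA_h\;h&\text{if $v_h$ is a gate,}\\
h\;\wM_h\;h&\text{otherwise,}\end{cases}
\qquad\qquad \wA_{h-1}=\wM_{h-1}\;\wA_h\;h .
\]
These words depend on $j$ but not on the path.

\begin{lemma}\label{lem:word}
If an interval covers $\wA_{-1}$, then every request deposited at $v_0$ by the
start of the interval has its response by the end. The letter $k$ occurs at most
$6(k+1)^3$ times in $\wA_{-1}$.
\end{lemma}

\begin{proof}
Regard the port as a node $v_{-1}$ whose batches are the deposited requests. Call a
request marked once the leaf has posted it, and answered once its response is
written. We prove by downward induction on $h$ that an interval covering $\wM_h$
(respectively $\wA_h$) ends with all batches that $v_h$ had posted at its start
marked (respectively answered). For $\wA_j$ this holds because a root has at most
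one unanswered batch.

Consider an interval that covers $\wM_{h-1}$, cut into three pieces according to
the definition. At its start $v_{h-1}$ has at most one unmarked batch. If some
iteration of $v_h$ lies wholly in the interval and passes the guard, then that
batch is marked by the end of this iteration. Suppose there is no such iteration.
Then $v_h$ posts nothing from the end of the first piece to the end of its last
whole iteration in the third piece. By induction, after the second piece all
batches of $v_h$ are answered if it is a gate, and marked otherwise. By
Lemma~\ref{lem:backlog}, at most $2h^2+1$ whole iterations in the third piece
handle an answer. Some other iteration evaluates the guard and passes it, a
contradiction.

Now consider $\wA_{h-1}$. After the piece for $\wM_{h-1}$, each batch in question
belongs to a posted batch of $v_h$. After the piece for $\wA_h$, those batches of
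$v_h$ are answered. Node $v_h$ handles answers in order and with priority, so by
Lemma~\ref{lem:backlog} it has handled them all by the end of the last piece.

To count the letter $k$, let $f_h$ and $w_h$ be its numbers of occurrences in
$\wM_h$ and $\wA_h$, with $f_j=0$. Then $f_{k-1}\le w_{k-1}\le3$. For $h<k$ we have
$w_{h-1}=f_{h-1}+w_h$, where $f_{h-1}=w_h$ at a gate and $f_{h-1}=f_h$ elsewhere.
Cut the heights $k-1,\dots,0$ into runs, starting a new run at each gate. A run of
length $\ell$ multiplies $w$ by at most $\ell+1$. So the run that starts at height
$0$ contributes a factor $2$, and a run that starts at height $g\ge1$ contributes
at most $g+1$. Since $\prod_{i=0}^{m}(2^{2^i}+1)<(2^{2^m})^2$, the runs that start
at heights $2^{2^i}<k$ contribute at most $(k+1)^2$ together. The only other run is
the first. Hence $w_{-1}\le3\cdot2\cdot(k+1)^2\cdot(k+1)$.
\end{proof}

The job \emph{in progress} is the one that contains the move completed by the
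sequencer's next tick.

\begin{lemma}\label{lem:ticks}
There is an integer constant $d\ge3$ with the following properties. An interval
with $(h+2)^d$ ticks of $v_h$ covers the letter $h\le j$. An interval with
$Y+(j+3)^d$ ticks of the sequencer covers the letter $j+1$, where $Y$ is the length
of the job in progress at its start.
\end{lemma}

\begin{proof}
The first statement follows from Lemma~\ref{lem:drive} and the length of an
iteration. For the second, let $\nu=\lceil\log j\rceil\le\kappa$. Each tour has a
job of order $\kappa$, and within a tour fewer than $\alpha^{4\nu}$ consecutive
jobs have order below $\nu$. So after the job in progress, fewer than
$2\alpha^{4\nu}$ jobs of at most $\alpha^\nu$ moves each pass before a job of order
at least $\nu$ begins. That job serves $T_j$ within its first $\alpha^{\nu+1}$
moves. The total is $(j+1)^{O(1)}$.
\end{proof}

\begin{theorem}\label{thm:wf}
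There is an integer $W=\plog$, with $W\ge J$, such that in every execution each
operation is ready within $W$ steps of its process.
\end{theorem}

\begin{proof}
A port is emptied before the response is written, so an attempt at the private leaf
always succeeds. Hence the request is deposited within $\lambda+1$ rounds. In any
$J+1$ consecutive rounds after that, the process drives each of
$v_0,\dots,v_{j+1}$, so each of them ticks. Every job has $\plog$ moves. By
Lemma~\ref{lem:ticks}, any letter is covered in $\plog$ rounds. By
Lemma~\ref{lem:word}, the response is written after $\plog$ letters.
\end{proof}

Theorems~\ref{thm:lin} and~\ref{thm:wf} give Theorem~\ref{thm:main}(a).

\section{Performance under a stochastic scheduler}

Fix a stochastic run and a process $p$ of positive speed. Rescale time so that
$s_p=1$. Let $N(s)$ be the number of processes of speed at least $s$.

\subsection{Accuracy of the speed test}

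\begin{definition}
A class $j<J$ \emph{fits} a process $q$ of positive speed if
$2N(s_q)<2^j<48N(s_q/64)$.
\end{definition}

A class $j$ fits fewer than $2^{j-1}$ processes: if $q$ is the slowest of them,
their number is at most $N(s_q)$.

\begin{lemma}\label{lem:test}
Suppose $q$ begins a test after time $0$. Conditioned on the past, the resulting
class fits $q$ with probability at least $1-n^{-4}$.
\end{lemma}

\begin{proof}
Let $F$ and $F'$ be the sets of processes of speed at least $s_q$ and at least
$s_q/64$, respectively. When the steps of two processes are merged, their owners
are independent trials. Since $26/64<1/2$, Chernoff bounds show that the following
holds except with probability $ne^{-\Omega(L)}$. Each process in $F$ performs at
least $11L$ whole rounds during the $24L$ rounds of $q$'s pulses. Each process
outside $F'$ takes fewer than $11L$ steps, the length of one phase, during all $26$
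phases of the test. Assume this.

Any $11L$ consecutive rounds contain two whole pulses. During a pulse, each counter
assigned to the process grows, whether or not the CAS succeeds. So every counter
assigned to $F$ grows by at least $2$ between $q$'s two readings. Conversely,
suppose a counter grows by $2$ between the readings. The pulse that made the second
increment read the counter after the first increment. Its whole idle phase thus
lies within the test, so the counter is assigned to $F'$.

The sets of counters assigned to $F$ and to $F'$ are not random. By Hoeffding's
inequality, except with probability $n^{-4}/2$, the sample in each table estimates
the densities of both sets with error less than $1/8$. Then table
$\lfloor\log|F|\rfloor$ is hot by~\eqref{eq:disp}, so the class $j$ satisfies
$2^j>2|F|$. If $|F'|\le2^i/12$, at most a quarter of table $i$ is assigned to $F'$,
and the table is not hot. So $2^{j-2}<12|F'|$. Finally, $j\le\lambda+2<J$.
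\end{proof}

The \emph{current} round or operation of a process is the one to which its next
step belongs. A test ends with an idle step, so a configuration determines the
class of each process in both its current and its next round. Let
$\beta=(\lambda+7)^{-6}/64$. A configuration of the run is \emph{regular} if:
\begin{compactenum}[(R1)]
\item for each $q$ with $s_q\ge\beta$, its classes in the current and the next
round fit $q$;
\item each request in a port of a tree $T_j$ with $j<J$ belongs to a process of
speed $0$ or to a process that $j$ fits;
\item the sequencer's tour in progress began after time $0$.
\end{compactenum}

\begin{lemma}\label{lem:regular}
There are $t_1=(\plog)/s_p^*$ and $\varepsilon=n^{-3}\plog$ such that, at each
fixed time $u\ge t_1$, the configuration is regular with probability at least
$1-\varepsilon$.
\end{lemma}

\begin{proof}
Choose $G=\plog$ so that any $G$ consecutive steps of a process contain a whole
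test followed by $W$ more steps, and contain more whole rounds than a tour has
moves. Let $t_1=2G/(\beta s_p^*)$. For $s_q>0$, let
$I_q=[\max(0,u-2G/s_q),\,u]$. In expectation $q$ begins at most $2G$ tests in
$I_q$. By Lemma~\ref{lem:test}, they all yield fitting classes, except with
probability $2Gn^{-4}$.

Suppose $u\ge2G/s_q$. Then $q$ takes at least $G$ steps in $I_q$, except with
probability $e^{-G/4}\le n^{-4}$. In that case, the classes that $q$ held in its
last $W$ steps, and those of its current and next round, come from tests begun in
$I_q$. By Theorem~\ref{thm:wf}, a request of $q$ that is still in a port was
deposited in those $W$ steps. This gives (R1) and (R2) for $q$. For $q=p$ it also
gives (R3), since the sequencer ticks in each round.

Suppose $u<2G/s_q$. Then $s_q<\beta$, so (R1) does not concern $q$. Also
$s_q<s_p^*$, so $q$ took no step before time $0$. Every class other than $J$ that
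it has held comes from a test begun in $I_q$, which gives (R2) for $q$. A union
bound over $q$ completes the proof.
\end{proof}

\subsection{The speed of the servers}

A fitting class may greatly overestimate the rank of a process. So the processes
about as fast as $p$ need not spend their help near $p$'s tree. The next proof
finds a possibly slower group that is large enough to make up for this. Let
$\delta_h=2^{-h/44}$.

\begin{lemma}\label{lem:speed}
There is a constant $\gamma>0$ with the following property. Let $j$ fit $p$. Let
$v$ be a node of height $h$ in $T_j$, or let $v$ be the sequencer and $h=j+1$.
Conditioned on any past that is in a regular configuration at time $u$, server $v$
ticks in $(u,u+\delta_h]$ with probability at least $\gamma$.
\end{lemma}

\begin{proof}
For $k\ge0$, let $N_k=N(64^{-k-1})$ and $a_k=\log(96N_k/2^j)$. Since $j$ fits $p$,
we have $1<a_0\le a_1\le\dots<\lambda+7$. Take the least $k$ with
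$a_{k+1}\le2a_k$, and put $a=a_k$ and $\sigma=64^{-k-1}$. Then $a\ge2^k$, so
$\sigma\ge a^{-6}/64\ge\beta$.

Let $Q$ consist of the slowest $\lceil N_k/2\rceil$ of the processes of speed at
least $\sigma$. Then $|Q|\ge2^{j+a}/192$. Each $q\in Q$ has $N(s_q)>N_k/2$ and
$N(s_q/64)\le N_{k+1}$. By (R1), its class $c$ in the first round that it begins
after time $u$ satisfies $N_k<2^c<48N_{k+1}$. Hence $-6<c-j<2a$, and so
$1+|j-c|\le7a$.

That round is completed within $22$ steps of $q$. As $\sigma\delta_h\le1$, process
$q$ takes $22$ steps by time $u+\delta_h$ with probability at least
$(\sigma\delta_h)^{22}/(e\cdot22!)=\Omega(a^{-132}2^{-h/2})$. Let $E_q$ be the event
that it does so and drives $v$ in that round. Given the past, $E_q$ depends only on
the clock and coins of $q$, so these events are independent. If $v$ is a node,
\eqref{eq:pick} gives
\[
\sum_{q\in Q}\Pr[E_q]
=\Omega\!\left(2^{j+a}\cdot a^{-132}2^{-h/2}\cdot\frac{2^{h-j}}{a^2(1+h)^2}\right)
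=\Omega\!\left(\frac{2^a}{a^{134}}\cdot\frac{2^{h/2}}{(1+h)^2}\right)=\Omega(1).
\]
The sequencer is driven in every round, so for it the sum is
$\Omega(2^{a}a^{-132}2^{j/2})=\Omega(1)$. In both cases some $E_q$ occurs with
probability at least $1-\exp(-\sum_q\Pr[E_q])=\Omega(1)$. Then $v$ ticks, by
Lemma~\ref{lem:drive}.
\end{proof}

\begin{lemma}\label{lem:job}
For a fixed time $u$, let $Y_u$ be the length of the job in progress if (R3) holds,
and $0$ otherwise. Then $\mathbb E[Y_u^2]\le2\alpha^3$.
\end{lemma}

\begin{proof}
Condition on all the clocks. The sequencer is driven in the first three steps of
each round and nowhere else, and a drive produces a tick exactly when there has
been no tick since its read. So the clocks and the starting configuration determine
which steps are ticks of the sequencer. Tours have equal length. Hence the clocks
also determine the tour in progress at time $u$, the position of the move in
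progress within it, and the step that began it.

If that step is after time $0$, the offset is uniform. Different offsets put job
$i$ at different positions in the tour. So if job $i$ has length $\ell_i$, it is in
progress with probability at most $\ell_i/P$. At most $P\alpha^{-4\nu}$ jobs have
order $\nu$, and therefore
\[
\mathbb E[Y_u^2]\le\sum_i\ell_i^3/P\le\sum_{\nu\ge0}\alpha^{3\nu+3-4\nu}
\le2\alpha^3.\qedhere
\]
\end{proof}

\subsection{Proof of constant latency}

Lemma~\ref{lem:job} concerns fixed times, whereas a request reaches the sequencer
at a random time. We therefore compare the run with timetables that are fixed in
advance.

\begin{lemma}\label{lem:path}
There is a constant $K$ with the following property. Fix $u\ge t_1$ and an integer
$x\ge1$. Suppose that, based on the run up to time $u$, we select at most one leaf,
in a tree $T_j$ such that $j$ fits $p$. The probability that some request deposited
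at the selected leaf by time $u$ has no response by time $u+Kx$ is
$O(x^{-2})+x\varepsilon\plog$.
\end{lemma}

\begin{proof}
For each $j$ that fits $p$, we lay out a timetable starting at time $u$. It has one
\emph{slot} for each letter of $\wA_{-1}$, in order. A slot for the letter $h$
consists of $x\lceil4/\gamma\rceil(h+2)^d$ consecutive \emph{windows} of length
$\delta_h$. By Lemma~\ref{lem:word}, the timetable has length at most $Kx$, where
\[
K=\sum_{h\ge0}6(h+1)^3\,\lceil4/\gamma\rceil\,(h+2)^d\,2^{-h/44}<\infty .
\]
We exclude three events.

\emph{Some window of some timetable starts in an irregular configuration.} There
are $x\plog$ windows, all starting at fixed times. By Lemma~\ref{lem:regular}, this
has probability at most $x\varepsilon\plog$.

\emph{For some $j$, a slot for the letter $j+1$ in timetable $j$ starts at a time
$u'$ with $Y_{u'}>x(j+3)^d$.} By Lemma~\ref{lem:job} and Markov's inequality, this
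has probability at most
$\sum_j6(j+2)^3\cdot2\alpha^3x^{-2}(j+3)^{-2d}=O(x^{-2})$.

For the third event, condition on the run up to time $u$. This fixes the selected
leaf, its timetable, and $v_0,\dots,v_{j+1}$. Call a window in a slot for $h$ a
\emph{hit} if it contains a tick of $v_h$ or starts in an irregular configuration.
By Lemma~\ref{lem:speed}, each window is a hit with probability at least $\gamma$,
conditioned on the past.

\emph{Some slot, for a letter $h$, has fewer than $2x(h+2)^d$ hits.} By a Chernoff
bound, this has probability at most
$\sum_h6(h+1)^3\exp(-x(h+2)^d/2)=O(x^{-2})$.

If none of the three events occurs, every hit contains a tick, and by
Lemma~\ref{lem:ticks} every slot covers its letter. Lemma~\ref{lem:word} completes
the proof.
\end{proof}

\begin{theorem}\label{thm:ready}
Let $t_p=t_1+KW^2+2W$. For all $t\ge t_p$ and $y\ge1$, the operation of $p$ that is
current at time $t$ is ready by time $t+y$, except with probability $O(y^{-2})$.
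The hidden constant does not depend on $D$.
\end{theorem}

\begin{proof}
Let $I=[t-2W,t+W]$. We first exclude four events of total probability $O(W^{-2})$.
Note that $n^{-\Omega(1)}\plog=O(W^{-4})$.
\begin{compactenum}[(B1)]
\item \emph{At time $t_1+KW^2$, for some $j$ that fits $p$, more than a quarter of
the ports of $T_j$ hold requests of processes of speed $0$.} Such requests were
deposited before time $0$. By Lemma~\ref{lem:path} with $u=t_1$ and $x=W^2$, a given
port still holds one with probability $O(W^{-4})$. Apply Markov's inequality, and
sum over the at most $W$ values of $j$.
\item \emph{Process $p$ takes a step in $I$ from an irregular configuration.} Its
clock has rate $1$ regardless of the past. So by Lemma~\ref{lem:regular} the
expected number of such steps is at most $3W\varepsilon$.
\item \emph{Process $p$ takes at most $W$ steps in $[t-2W,t]$.} This has
probability $e^{-\Omega(W)}$.
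\end{compactenum}
Event (B1) is decided by the time $I$ begins. Suppose it does not occur, and
consider an attempt that $p$ makes in $I$ from a regular configuration, with
$\textit{tries}\le\lambda$. The attempt goes to a uniform leaf of a tree $T_j$ such
that $j$ fits $p$. Since $j$ fits fewer than $2^{j-1}$ processes, (R2) shows that at
most three quarters of the ports are occupied. So the attempt succeeds with
probability at least $1/4$, conditioned on the past.
\begin{compactenum}[(B1)]
\setcounter{enumi}{3}
\item \emph{An operation of $p$ makes its first $\lambda$ attempts in $I$, and all
of them fail.} In expectation at most $3W$ operations of $p$ start their attempts
in $I$. So the probability that this occurs without (B1) or (B2) is at most
$3W(3/4)^\lambda$.
\end{compactenum}

Let $o$ be the operation in question, and suppose that it is not ready at time $t$.
Outside (B1)--(B4), Theorem~\ref{thm:wf} shows that $o$ took its first step in $I$.
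Each attempt that it makes by time $t+W$ is then among its first $\lambda$, and goes
to a tree whose index fits $p$.

Let $x\le W$ be a positive integer. Except with probability $O(x^{-2})$, process
$p$ performs at least $x/22-2$ whole rounds in $(t,t+x]$. Each round makes an
attempt until one succeeds. So, except with probability $O(x^{-2}+W^{-2})$, the
request of $o$ is deposited by time $t+x$ in a tree whose index fits $p$. Select its
leaf in Lemma~\ref{lem:path}, with $u=t+x$. The response is written by time
$t+(K+1)x$, except with probability $O(x^{-2})$. Within a further time $x$, process
$p$ performs a whole round, again except with probability $O(x^{-2})$. Thus $o$ is
ready by time $t+(K+2)x$, except with probability $O(x^{-2})$.

This proves the bound for $y\le(K+2)W$. For larger $y$, failure requires $p$ to
take fewer than $W\le y/2$ steps in time $y$, which has probability
$e^{-\Omega(y)}$.
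\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
A ready operation returns within $C$ steps, so the tail bound follows from
Theorem~\ref{thm:ready}. Let $\tau$ be the time that $p$ needs after $t$ to
complete $m$ operations. For $y\ge1$, cut $(t,t+2my]$ into $2m$ intervals of length
$y$. Each lacks a completion with probability $O(y^{-2})$. By Markov's inequality,
more than $m$ of them do so with probability $O(y^{-2})$. Hence
$\Pr[\tau>2my]=O(y^{-2})$ and $\mathbb E[\tau]=O(m)$. By optional stopping, the
expected number of steps of $p$ in this time equals $\mathbb E[\tau]$.
\end{proof}

\subsection{Proof of fairness}\label{sec:fair}

Fix a constant $y$ for which the failure probability in Theorem~\ref{thm:ready} is
at most $1/2$. It does not depend on $D$, so we may now choose an integer $D$ with
$C=11D\ge4y$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Almost surely $p$ performs $t/11+o(t)$ rounds by time $t$. So it completes at most
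$t/C+o(t)$ operations.

For the lower bound, cut time into windows of length $y$. Call a window \emph{good}
if the operation of $p$ that is current at its start is ready by its end. Choose an
integer $M$ such that $My\ge t_p$ for every starting configuration. This is possible
because $s_p^*$ is at least the least positive speed. Group the windows into blocks
of $2M$.

Conditioned on the past, the continuation from the start of a block is a stochastic
run. By Theorem~\ref{thm:ready}, each of the last $M$ windows of the block is good
with probability at least $1/2$. So the conditional expected number of good windows
in a block is at least $M/2$. Apply the strong law for martingales with bounded
increments. Almost surely, uniformly in $t'\le t$, the interval $(t',t]$ contains at
least $(t-t')/(4y)-o(t)$ good windows.

Say that $p$ is \emph{held} while it has an operation that is ready but has not
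returned. Let $t'$ be the supremum of the times up to $t$ at which $p$ is held, or
$0$ if there are none. While $p$ is held, $\textit{rounds}\le D\cdot\textit{ops}$.
So $p$ has completed at least $t'/C-o(t)$ operations by time $t'$. In $(t',t]$ every
operation returns as soon as it is ready, so each good window there contains a
completion. The total is at least
\[
\frac{t'}{C}+\frac{t-t'}{4y}-o(t)\ \ge\ \frac tC-o(t).\qedhere
\]
\end{proof}

\appendix

\section{Proof that the queue is batchable}\label{app:queue}

The cost of $b$ dequeues must depend on $b$ alone, even if their items were
enqueued in a much larger batch. We use the freedom to order the enqueues of a
batch arbitrarily.

A \emph{tree of rank $r$} is an immutable record with its rank, one item, and an
array of pointers to $r$ trees of ranks $0,\dots,r-1$. It holds $2^r$ items, which
we order by preorder. A \emph{list} is a sequence of trees of strictly increasing
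ranks. We store it as an immutable linked stack of \emph{frames}, where a frame
designates a nonempty range of an immutable array of tree pointers. The handle of a
list $E$ also stores its number of items $|E|$.

\begin{lemma}\label{lem:list}
The following can be done with $O(1)$ local words, writing only to fresh cells: read
the first item of a list in $O(1)$ accesses; form the list obtained by dropping its
first $k\ge1$ items in $O(\log^2 2k)$ accesses; and form a list holding, in some
order, the $b\ge1$ items of two given lists in $O(\log^2 2b)$ accesses.
\end{lemma}

\begin{proof}
The first item is at the root of the first tree. By writing at most two new frames,
we can \emph{skip} the first tree, or \emph{open} it, that is, replace it by its
children. Both actions keep the ranks increasing and remove a prefix of the items.

To drop $k$ items, repeatedly skip the first tree if it holds no more items than
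remain to be dropped, and open it otherwise. Skipped trees have rank at most
$\log k$, so there are at most $1+\log k$ skips in a row. Each opened tree after the
first is a child of the previously opened one. Reaching a child of rank $r$ removes
$2^r$ items, so $r\le\log k$. Hence at most $2+\log k$ trees are opened.

To unite two lists, add them as binary numbers. Two trees of rank $r$ are linked by
copying the root record of one and appending a pointer to the other, at cost
$O(r+1)$. There are $O(\log 2b)$ links. The resulting trees are written, in
increasing order of rank, into a fresh array that forms a single frame.
\end{proof}

\begin{theorem}
The FIFO queue is batchable.
\end{theorem}

\begin{proof}
We keep a write-once array whose $i$th entry is $(E_i,S_i)$. Here $E_i$ is the
$i$th nonempty list of items appended to the queue, and $S_i=|E_1|+\dots+|E_i|$.
Entry $0$ is by convention the empty list with $S_0=0$. A \emph{cursor} is a pair
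$(i,E)$, where $E$ is a suffix of $E_i$. It stands just after the first
$\pi=S_i-|E|$ items of $E_1E_2\cdots$. The item that follows it is the first item of
$E$, or of $E_{i+1}$ if $E$ is empty.

Suppose $m\ge i$ entries are filled and $\pi+k\le S_m$. We advance the cursor by $k$
as follows. If $k\le|E|$, drop $k$ items from $E$. Otherwise find the least $i'$
with $S_{i'}\ge\pi+k$. The lists are nonempty, so a binary search over
$i<i'\le\min(m,i+k)$ suffices. Then drop $\pi+k-S_{i'-1}\le k$ items from $E_{i'}$.
By Lemma~\ref{lem:list}, the cost is $O(\log^2(k+2))$.

The handle on the state consists of $m$ and a cursor \textit{head}. A batch is a
pair $(E,b')$, where $E$ lists the items of its enqueues and $b'$ is its number of
dequeues. Merging unites the lists and adds the numbers. The internal order of a
batch puts its enqueues first, in the order of $E$. The dequeues follow, and in each
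$\mathrm{merge}(x,y)$ those of $x$ precede those of $y$.

To apply $(E,b')$, first append $E$ to the array and increment $m$, unless $E$ is
empty. Let $k=\min(b',S_m-\pi)$, where $\pi$ is the position of \textit{head}. The
answer is $(m,\textit{head},k)$, and the new state has \textit{head} advanced by
$k$. An answer $(m,c,k)$ means that the first $k$ dequeues of the batch receive the
$k$ items that follow the cursor $c$, and the others find the queue empty. This is
what the sequential queue does.

To split $(m,c,k)$ between $x$ and $y$, let $k'$ be the minimum of $k$ and the
number of dequeues in $x$. Give $(m,c,k')$ to $x$. Give $(m,c',k-k')$ to $y$, where
$c'$ is $c$ advanced by $k'$. This preserves the meaning of answers. Finally, an
enqueue is acknowledged, and a dequeue with answer $(m,c,k)$ returns the item after
$c$ if $k=1$ and $\bot$ otherwise.

Each call on $b$ operations makes $O(\log^2 2b)$ accesses. It reads only cells
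reachable from its arguments or from the first $m$ array entries, and cells that it
wrote itself, as Definition~\ref{def:batch} requires.
\end{proof}

\section{The universal 2-nonblocking algorithm can be unfair}\label{app:unfair}

In Algorithm \textsc{2NB-U} of~\cite{CCHT}, the state of the object is in one CAS
cell $R$. A call of \textsc{TryToDo} takes four steps. It begins by reading $R$, and
it ends either by returning a response that was already delivered or by a CAS on
$R$. In the second case we call it a \emph{trial}. An operation reads the announce
register, makes one call for the announced operation, and initializes a fresh
response location. It then makes calls for itself until one succeeds, and announces
itself after each failure. The first of its own calls is always a trial.

\begin{proposition}
Run this algorithm for fetch\&increment from its initial configuration. Let one
process $p$ have speed $1$ and the others speed $\eta=\theta n^{-1/4}$, for a small
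enough constant $\theta>0$. For all large $t$, in expectation, $p$ completes
$\Omega(t)$ operations by time $t$, while some other process completes $O(t/n)$. The
ratio of these expectations thus exceeds the ratio of the speeds by a factor
$\Omega(n^{3/4})$.
\end{proposition}

\begin{proof}
The value of $R$ never repeats, and it changes during every trial. At most $11$
steps separate consecutive trials of a process, so any $20$ consecutive steps of $p$
contain a whole trial. A trial of a slow process can therefore succeed only if,
after its first step, it takes three more before $p$ takes $20$. This has
probability $O(\eta^3)$. So slow processes make $O(n\eta^4t)=O(\theta^4t)$
successful trials by time $t$, in expectation.

Each failed trial of $p$ contains a distinct one of these successes. An operation of
$p$ with $f$ failed trials takes at most $10+5f$ steps. Hence $p$ completes at least
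$t/10-O(\theta^4t)-1=\Omega(t)$ operations in expectation. On the other hand, each
completed operation needs its own successful CAS on $R$, and the expected number of
these is $O(t)$. So the $n-1$ slow processes together complete $O(t)$ operations in
expectation.
\end{proof}

\end{document}
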